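# A Short Proof of the Small Sample Risk Formula for Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chapelle, Vapnik, and Bengio (2002) expressed the ratio between the expected test and training errors of least squares through the eigenvalues of the empirical covariance matrix. We derive their formula from Pythagoras' theorem and the variance of a single weighted sum, with no matrix inverse, hat matrix or trace identity. We also give an elementary proof of their bound on the smallest eigenvalue. This bound holds as printed at the confidence level they use. To hold at all levels it needs a factor $\sqrt2$, which is optimal.

**Keywords:** least squares, random design, model selection, smallest eigenvalue

## 1. Introduction

Suppose that a function $f$ is to be estimated from observations $y_i=f(x_i)+\xi_i$, $i=1,\dots,n$. The inputs are i.i.d. with law $\mu$, and $f\in L_2(\mu)$. The noise variables are i.i.d., independent of the inputs, centered and of finite variance. A candidate $g$ has risk and empirical risk

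$$R(g)=E\,(y-g(x))^2,\qquad R_{emp}(g)=\frac1n\sum_{i=1}^n(y_i-g(x_i))^2,$$

where the expectation is over a fresh observation $(x,y)$.

Let $\hat f_d$ minimize $R_{emp}$ over a linear space of dimension $d$. To choose $d$, one needs to know by how much the training error understates the risk. Akaike (1970) proposed the factor $(1+d/n)/(1-d/n)$. Under an independence assumption recalled below, Chapelle, Vapnik, and Bengio (2002, Eq. (16)) obtained the exact relation

$$ER(\hat f_d)=ER_{emp}(\hat f_d)\left(1-\frac dn\right)^{-1}\left(1+\frac1nE\sum_{j=1}^d\frac1{\lambda_j}\right),\tag{1}$$

where the $\lambda_j$ are the eigenvalues of the empirical covariance matrix. This is the main result of their article, which we call CVB.

Their proof solves the normal equations and evaluates two quadratic forms by a singular value decomposition. Kawakita and Takeuchi (2017) restate (1) as a theorem and deduce a version for general bases. The shortest earlier argument we know evaluates the same two forms by traces. Versions of that calculation appear in Rosset and Tibshirani (2020) and in Patil, Du, and Tibshirani (2024, Appendix A.1). Mourtada (2022) identifies the resulting excess risk as the minimax value for well-specified models.

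The proof given here works with $d$ scalar coefficients, which all have the same variance and account for both errors at once. The coordinates are classical. They give the canonical form of the linear model (Scheffé, 1959; see also Hoerl & Kennard, 1970), and CVB use a similar diagonalization later in their article, to handle unlabeled data. Adopting them at the outset removes the matrix calculations.

Section 2 proves (1) and compares the proofs. Section 3 treats the two model selection methods of CVB, and Section 4 shows that their eigenvalue bound needs a correction.

## 2. Risk of the least squares estimator

Let $\varphi_1=1,\varphi_2,\dots,\varphi_d$ be orthonormal in $L_2(\mu)$, with span $\mathcal F_d$, and write $\varphi=(\varphi_1,\dots,\varphi_d)^T$. Let $\Phi$ be the $n\times d$ matrix with rows $\varphi(x_i)^T$, and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of

$$C=\frac1n\sum_{i=1}^n\varphi(x_i)\varphi(x_i)^T.$$

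For (1) to make sense, we need $d<n$ and $C$ almost surely nonsingular. Both conditions are implicit in CVB.

Let $f_d$ be the orthogonal projection of $f$ on $\mathcal F_d$ in $L_2(\mu)$. The residual $y-f_d(x)$ is orthogonal to $\mathcal F_d$, and in particular to the constants. The variables

$$\tilde y_i=y_i-f_d(x_i)$$

are therefore i.i.d. and centered, with variance $s^2=R(f_d)$. The assumption of CVB is

$$\tilde Y=(\tilde y_1,\dots,\tilde y_n)^T\ \text{ is independent of }\ \Phi.\tag{A}$$

### 2.1. Derivation of the formula

Condition on $\Phi$. Take orthonormal eigenvectors $v_1,\dots,v_d$ of $C$ and put $\psi_j=v_j^T\varphi/\sqrt{\lambda_j}$. Then

$$\frac1n\sum_{i=1}^n\psi_j(x_i)\psi_k(x_i)=\frac{v_j^TCv_k}{\sqrt{\lambda_j\lambda_k}}=\delta_{jk},\qquad \int\psi_j\psi_k\,d\mu=\frac{v_j^Tv_k}{\sqrt{\lambda_j\lambda_k}}=\frac{\delta_{jk}}{\lambda_j}.\tag{2}$$

Least squares is orthogonal projection on the sample, where the $\psi_j$ are orthonormal. Hence

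$$\hat f_d=f_d+\sum_{j=1}^dc_j\psi_j,\qquad c_j=\frac1n\sum_{i=1}^n\tilde y_i\psi_j(x_i).$$

Pythagoras' theorem, applied on the sample and then in the population, gives

$$R_{emp}(\hat f_d)=\frac1n\sum_{i=1}^n\tilde y_i^2-\sum_{j=1}^dc_j^2,\qquad R(\hat f_d)=s^2+\sum_{j=1}^d\frac{c_j^2}{\lambda_j}.\tag{3}$$

The weights $\psi_j(x_i)$ are fixed by $\Phi$. By (A), $c_j$ is thus a sum of independent centered terms, and

$$E[c_j^2\mid\Phi]=\frac{s^2}{n^2}\sum_{i=1}^n\psi_j(x_i)^2=\frac{s^2}n.\tag{4}$$

Substituting (4) in (3) yields

$$E[R_{emp}(\hat f_d)\mid\Phi]=s^2\left(1-\frac dn\right),\qquad E[R(\hat f_d)\mid\Phi]=s^2\left(1+\frac1n\sum_{j=1}^d\frac1{\lambda_j}\right).\tag{5}$$

Averaging over $\Phi$ and eliminating $s^2$ completes the proof of the following statement.¹

**Theorem 1** (Chapelle, Vapnik, & Bengio). *If $d<n$, $C$ is almost surely nonsingular and (A) holds, then (1) holds.*

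### 2.2. Remarks

1. The trace proof starts from the normal equations, which give, with $H=\Phi(\Phi^T\Phi)^{-1}\Phi^T$,

   $$nR_{emp}(\hat f_d)=\|(I-H)\tilde Y\|^2,\qquad R(\hat f_d)-s^2=\tilde Y^T\Phi(\Phi^T\Phi)^{-2}\Phi^T\tilde Y.$$

   One checks that $I-H$ is symmetric and idempotent, and proves $E[\tilde Y^TA\tilde Y\mid\Phi]=s^2\operatorname{tr}A$ for matrices $A$ determined by $\Phi$. One then evaluates two $n\times n$ traces by cyclicity and diagonalizes $C$ to identify $\operatorname{tr}C^{-1}$.

   That proof also uses orthogonality and the diagonalization of $C$. Section 2.1 replaces all its other steps by the scalar variance (4), and needs no covariance between distinct $c_j$. The trace proof is already short, so the saving lies in the number of steps and tools more than in length.

2. The identities (3) hold for each sample and do not use (A). They explain the formula: fitting direction $j$ lowers the training error by $c_j^2$ and raises the risk by $c_j^2/\lambda_j$. Akaike's factor corresponds to $\lambda_j=1$ for all $j$.

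3. Assumption (A) enters only through $E[\tilde y_i\tilde y_k\mid\Phi]=s^2\delta_{ik}$, so this weaker condition suffices. No boundedness, normality or higher moments are required, and $f$ need not belong to $\mathcal F_d$.

## 3. Application to model selection

The proof of Theorem 1 is complete, and nothing below is needed for it. To use (1) as a penalty, CVB either estimate $\sum_j1/\lambda_j$ or bound it. Both steps also admit short treatments.

*Estimation from unlabeled data.* Put $K(x)=\sum_j\psi_j(x)^2$. By (2),

$$\int K\,d\mu=\sum_{j=1}^d\frac1{\lambda_j}.$$

Any two bases of $\mathcal F_d$ that are orthonormal on the sample differ by an orthogonal matrix, so they give the same $K$. One can therefore compute $K$ by Gram–Schmidt on the training inputs, starting from any basis and without knowing $\mu$.

Let $\bar K$ be the average of $K$ over an independent unlabeled sample from $\mu$. This is the statistic $\operatorname{tr}(C^{-1}\tilde C)$ of CVB's direct eigenvalue estimator, where $\tilde C$ is the unlabeled covariance matrix. Given $\Phi$, the variables $\bar K$ and $R_{emp}(\hat f_d)$ are independent. It follows from (5) that

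$$R_{emp}(\hat f_d)\,\frac{1+\bar K/n}{1-d/n}$$

has expectation exactly $ER(\hat f_d)$. Kawakita and Takeuchi (2017) study other ways of using the unlabeled data.

*Bounding the smallest eigenvalue.* Suppose that $V=\sup_x\|\varphi(x)\|^2$ is finite. By the Cauchy–Schwarz inequality, this is the constant $V_d$ of CVB. Their Lemma 1 asserts that, with probability at least $1-\eta$,

$$\lambda_{\min}>1-\sqrt{V\Lambda},\qquad \Lambda=\frac{d\ln(2en/d)+\ln(4/\eta)}n.\tag{6}$$

They appeal to a uniform convergence theorem. We use the following estimate instead, which requires neither (A) nor the invertibility of $C$.

**Lemma 1.** *For every $t>0$,*

$$P(\lambda_{\min}\le1-t)\le d\exp\left(-\frac{nt^2}{2V}\right).\tag{7}$$

This is a known case of the matrix Chernoff bound (Ahlswede & Winter, 2002; Tropp, 2012), which Cohen, Davenport, and Leviatan (2013) applied to least squares. The standard proofs rest on the Golden–Thompson inequality or on Lieb's concavity theorem. The appendix gives a complete proof that uses neither.

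By (7), with probability at least $1-\eta$,

$$\lambda_{\min}>\kappa:=1-\sqrt{\frac{2V\ln(d/\eta)}n}.\tag{8}$$

This implies (6) whenever $2\ln(d/\eta)\le n\Lambda$, that is, whenever

$$\eta\ge\frac{d^2}4\left(\frac d{2en}\right)^d.$$

For $n\ge d$ the right side is at most $d^2/(4(2e)^d)\le1/(8e)<0.05$. The value $\eta=0.1$ used in CVB is therefore always covered.

For $n\ge d$ and arbitrary $\eta\in(0,1)$ we have $\ln(d/\eta)\le n\Lambda$. So, with probability at least $1-\eta$,

$$\lambda_{\min}>1-\sqrt{2V\Lambda}.\tag{9}$$

Section 4 shows that the constant 2 cannot be lowered.²

*Remark: The resulting risk bound.* Under the hypotheses of Theorem 1, if $\kappa>0$, then (5) and (8) show that with probability at least $1-\eta$,

$$E[R(\hat f_d)\mid\Phi]\le ER_{emp}(\hat f_d)\left(1-\frac dn\right)^{-1}\left(1+\frac d{n\kappa}\right).$$

The practical rule in Eq. (20) of CVB drops the conditioning and sets $V=1$. We do not claim that version as an inequality: one always has $V\ge E\|\varphi(x)\|^2=d$, and (8) gives no control of $1/\lambda_{\min}$ on the exceptional event.

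## 4. Examples

Fix $c>0$, and consider (6) with $cV$ in place of $V$. We show that it fails for some $n$ and $\eta$ as soon as there is a $g\in\mathcal F_d$ with

$$Eg(x)^2=1,\qquad w:=\operatorname{Var}\big(g(x)^2\big)>cV/2.\tag{10}$$

We use Cramér's theorem (Dembo & Zeitouni, 1998, Section 2.2). If the $W_i$ are bounded and i.i.d. with mean 1, and $t>0$ satisfies $P(W_1<1-t)>0$, then

$$\frac1n\ln P\left(\frac1n\sum_{i=1}^nW_i\le1-t\right)\to-J(t),\qquad J(t)=\sup_{\theta\ge0}\left\{\theta t-\ln Ee^{\theta(1-W_1)}\right\}.$$

Take $W_i=g(x_i)^2$, so that $\lambda_{\min}\le\frac1n\sum_iW_i$. The logarithm in the definition of $J$ is convex in $\theta$ and equals $w\theta^2/2+O(\theta^3)$. Hence $J(t)\sim t^2/(2w)$ as $t\to0$. By (10), we can fix a small $t$ with $J(t)<t^2/(cV)$. Put

$$\eta_n=4(2en/d)^d\exp\left(-\frac{nt^2}{cV}\right),$$

which makes $\sqrt{cV\Lambda}=t$. The bound then fails with probability at least $e^{-nJ(t)+o(n)}$, and this exceeds $\eta_n$ for large $n$.

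The first example is the Fourier basis used in the experiments of CVB, with uniform inputs on $[-\pi,\pi]$ and $d=V=7$. For $g(x)=7^{-1/2}\sum_{|k|\le3}e^{ikx}$, we have

$$g(x)^2=\sum_{|k|\le6}\frac{7-|k|}7e^{ikx},\qquad w=\frac{2(1^2+\dots+6^2)}{49}=\frac{26}7>\frac72.$$

So (10) holds with $c=1$, and (6) is false without a restriction on $\eta$.

For the second example, let $\mathcal F_2$ be spanned by the indicators of a set $D$ and of its complement, where $\mu(D)=p\in(0,1/2]$. Then $V=1/p$, and $g=1_D/\sqrt p$ has $w=V-1$. For any $c<2$, condition (10) holds when $p$ is small. The constant in (9) is thus optimal.

## 5. Conclusion

The formula of Chapelle, Vapnik, and Bengio reduces to one fact: in a basis orthonormal on the sample, every coefficient of the estimation error has variance $s^2/n$. Pythagoras' theorem converts this into both the expected training error and the expected risk. Their eigenvalue bound, with its constant corrected, also has an elementary proof.

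When (A) fails, the identities (3) remain valid and only the moments have to be recomputed. They are a natural starting point for measuring the bias of the penalty in that case.

## Appendix

**Proof of Lemma 1:** We bound the expected trace of a matrix exponential, following Ahlswede and Winter (2002). Differential inequalities for this quantity were used by Mackey et al. (2014). The leave-one-out step is a matrix analogue of the size bias argument of Ghosh and Goldstein (2011) and Arratia and Baxendale (2015). Tropp (2025) obtains finer lower tail bounds from Stein's method and Stahl's theorem.

We first show that, for a symmetric matrix $B$, a vector $z\ne0$ and $\theta\ge0$,

$$z^Te^{B+\theta zz^T}z\le e^{\theta\|z\|^2}\,z^Te^Bz.\tag{11}$$

Adding a multiple of $I$ to $B$ multiplies both sides by the same positive number, so we may take $B$ positive semidefinite. Put $u=z/\|z\|$, $a=\theta\|z\|^2$ and $m_k=u^TB^ku$. Expanding $u$ in an eigenbasis of $B$ shows that the $m_k$ are the moments of a nonnegative random variable. Thus $m_0=1$, and Jensen's inequality gives $m_j\le m_k^{j/k}$ for $1\le j\le k$. Consequently

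$$m_{k_0}\cdots m_{k_r}\le m_{k_0+\dots+k_r}.$$

Now multiply out $u^T(B+auu^T)^ku$. There are $\binom kr$ terms with exactly $r$ factors $auu^T$. Each equals $a^rm_{k_0}\cdots m_{k_r}$ for some exponents with sum $k-r$. Therefore

$$u^T(B+auu^T)^ku\le\sum_{r=0}^k\binom kra^rm_{k-r}=u^T(B+aI)^ku.$$

Dividing by $k!$ and summing over $k$ proves (11).

Next let $z_i=\varphi(x_i)$, and put

$$S=nC=\sum_{i=1}^nz_iz_i^T,\qquad S'=S-z_nz_n^T,\qquad M(\theta)=E\operatorname{tr}e^{-\theta S}.$$

Since $S$ is bounded, we may differentiate under the expectation. For $\theta\ge0$,

$$\begin{aligned}
-M'(\theta)&=n\,E\,z_n^Te^{-\theta S}z_n&&\text{since the }z_i\text{ are i.i.d.}\\
&\ge ne^{-\theta V}E\,z_n^Te^{-\theta S'}z_n&&\text{by (11) with }B=-\theta S\\
&=ne^{-\theta V}E\operatorname{tr}e^{-\theta S'}&&\text{since }z_n\text{ is independent of }S'\text{ and }Ez_nz_n^T=I\\
&\ge ne^{-\theta V}M(\theta).
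\end{aligned}$$

The last line holds because adding $z_nz_n^T$ cannot decrease any of the ordered eigenvalues of $S'$. Using $e^{-\theta V}\ge1-\theta V$ and $M(0)=d$, we integrate $M'/M$ to obtain

$$M(\theta)\le d\exp(-n\theta+nV\theta^2/2).$$

If $\lambda_{\min}\le1-t$, then $\operatorname{tr}e^{-\theta S}\ge e^{-n\theta(1-t)}$. By Markov's inequality, this event has probability at most $d\exp(-n\theta t+nV\theta^2/2)$. The choice $\theta=t/V$ gives (7). $\square$

## Notes

1. The eigenvectors serve only to evaluate the integral over $\tilde Y$ for fixed $\Phi$, so no measurable choice of them is needed. The risks are nonnegative, and Tonelli's theorem justifies the averaging. If $E\sum_j1/\lambda_j=\infty$ and $s^2>0$, both sides of (1) are infinite. If $s^2=0$, both vanish, with the convention $0\cdot\infty=0$.

2. The uniform convergence inequality quoted in the appendix of CVB, applied to functions bounded by $V$, yields the deviation $V\sqrt\Lambda$ rather than $\sqrt{V\Lambda}$. That version follows from (9) for $d\ge2$, since $V\ge d$. It is trivial for $d=1$, where $C=1$.

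## References

Ahlswede, R., & Winter, A. (2002). Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory, 48*, 569–579.

Akaike, H. (1970). Statistical predictor identification. *Annals of the Institute of Statistical Mathematics, 22*.

Arratia, R., & Baxendale, P. (2015). Bounded size bias coupling: A Gamma function bound, and universal Dickman-function behavior. *Probability Theory and Related Fields, 162*.

Chapelle, O., Vapnik, V., & Bengio, Y. (2002). Model selection for small sample regression. *Machine Learning, 48*, 9–23.

Cohen, A., Davenport, M. A., & Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Foundations of Computational Mathematics, 13*. arXiv:1111.4422.

Dembo, A., & Zeitouni, O. (1998). *Large deviations techniques and applications* (2nd ed.). New York: Springer.

Ghosh, S., & Goldstein, L. (2011). Concentration of measures via size-biased couplings. *Probability Theory and Related Fields, 149*.

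Hoerl, A. E., & Kennard, R. W. (1970). Ridge regression: Biased estimation for nonorthogonal problems. *Technometrics, 12*, 55–67.

Kawakita, M., & Takeuchi, J. (2017). A note on model selection for small sample regression. *Machine Learning, 106*. arXiv:1610.03938.

Mackey, L., Jordan, M. I., Chen, R. Y., Farrell, B., & Tropp, J. A. (2014). Matrix concentration inequalities via the method of exchangeable pairs. *Annals of Probability, 42*. arXiv:1201.6002.

Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics, 50*. arXiv:1912.10754.

Patil, P., Du, J.-H., & Tibshirani, R. J. (2024). Revisiting optimism and model complexity in the wake of overparameterized machine learning. arXiv:2410.01259.

Rosset, S., & Tibshirani, R. J. (2020). From fixed-X to random-X regression: Bias-variance decompositions, covariance penalties, and prediction error estimation. *Journal of the American Statistical Association, 115*. arXiv:1704.08160.

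Scheffé, H. (1959). *The analysis of variance*. New York: Wiley.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics, 12*. arXiv:1004.4389.

Tropp, J. A. (2025). Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix. arXiv:2501.16578.
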